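\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\IC{\mathbb{C}}
\def\ID{\mathbb{D}}
\def\IR{\mathbb{R}}
\def\IT{\mathbb{T}}
\def\B{\mathcal{B}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Lifting Sylvester equations without loss]{Lifting Sylvester equations without loss: the possible singular values for a contraction and a self-adjoint coefficient}
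\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a Hilbert space contraction and let $B$ be self-adjoint with spectrum in $[a,b]$, where $1<a<b$. If $AX-XB$ has rank at most $v$, then the singular values of $X$ are known to decay geometrically. We determine which sequences of singular values occur. The first step is an exact lifting theorem: after changing $B$ within the same spectral bounds, $A$ can be replaced by a unitary without altering $X$ or increasing $v$. For $v=1$, a sequence occurs precisely when its squares form an interpolating sequence whose constant is at most an explicit function of $a$ and $b$. For general $v$, we give an exact criterion involving auxiliary vectors in $\IC^v$, explicit inequalities that are strictly stronger than the bounds by Zolotarev numbers, and an explicit description of the limiting distributions of singular values as the equation becomes ill-conditioned.
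\end{abstract}

\maketitle

\section{Introduction}

The discretization of two-dimensional differential equations and the computation of Gramians in control theory often lead to a Sylvester equation
\[
AX-XB=C
\]
whose right-hand side has small rank; see \cite{Sim} for a survey. In large problems one can only store a low rank approximation of $X$, and the singular values of $X$ dictate how accurate it can be.

We need some notation to recall what is known. We write $\sigma(T)$ for the spectrum of an operator $T$. If $T$ is compact, its singular values are $s_1(T)\geq s_2(T)\geq\ldots$, with $s_j(T)=0$ for $j>\rank T$. A compact set $E\supset\sigma(T)$ is \emph{$K$-spectral} for $T$ if $\|r(T)\|\leq K\sup_E|r|$ for all rational functions $r$ with poles off $E$. The \emph{Zolotarev numbers} of two disjoint sets are
\[
Z_k(E,F)=\inf_r\frac{\sup_{z\in E}|r(z)|}{\inf_{z\in F}|r(z)|},
\]
where $r$ ranges over quotients of polynomials of degree at most $k$.

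\begin{theorem}[Beckermann and Townsend, {\cite[Theorem 2.1 and Corollary 2.2]{BT}}]\label{T:BT}
Let $A,B,X$ be matrices with $\rank(AX-XB)\leq v$. Let $E$ and $F$ be disjoint $K$-spectral sets for $A$ and $B$, respectively. Then $s_{\ell+vk}(X)\leq K^2Z_k(E,F)s_\ell(X)$ for all $k,\ell\geq1$.
\end{theorem}

For a normal matrix, every compact set containing the spectrum is $1$-spectral. For an arbitrary matrix, the numerical range is $2$-spectral, by the recent solution of Crouzeix's conjecture (see \cite{LS} and the references there).

This paper concerns the non-normal setting studied by Clou\^atre, Klippenstein and Slevinsky \cite{CKS}. Throughout, $v$ is a positive integer, $1<a<b$, and
\[
\kappa=\frac{(a+1)(b-1)}{(a-1)(b+1)}>1 .
\]
Let $\cS_v(a,b)$ be the class of bounded operators $X$ between Hilbert spaces such that $\rank(AX-XB)\leq v$ for some $A$ with $\|A\|\leq1$ and some self-adjoint $B$ with $\sigma(B)\subset[a,b]$. In \cite{CKS}, where $\|A\|=1$, the coefficient $A$ is replaced by a unitary dilation and $X$ by a lifting at distance at most $\|X\|/(a-1)$ from $X$. This leads to the estimate \cite[Corollary 4.3]{CKS}
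\begin{equation}\label{E:CKS}
\frac{s_{\ell+2vk}(X)}{s_\ell(X)}\leq4\left[1+\frac{\|X\|}{(a-1)s_\ell(X)}\right]\exp\left(-\frac{\pi^2k}{2\ln(4\kappa)}\right).
\end{equation}
Known results already give more. By von Neumann's inequality, Theorem \ref{T:BT} applies with $K=1$ to the closed unit disk $\overline{\ID}$ and $[a,b]$. Zolotarev's rational functions then yield
\begin{equation}\label{E:pair}
s_{\ell+vk}(X)\leq\zeta_k(\kappa)s_\ell(X),\qquad\text{where }\ \zeta_k(\kappa)=Z_k([1,\kappa],[-\kappa,-1])^{1/2}\leq2\exp\left(-\frac{\pi^2k}{2\ln(4\kappa)}\right).
\end{equation}
We know of no stronger estimate for the class $\cS_v(a,b)$, so we take \eqref{E:pair} as the result to be improved.

It turns out that no constant in \eqref{E:pair} can be lowered. Even so, these inequalities are far from describing the singular values of $X$, because they compare only two of them at a time. We therefore ask which \emph{sequences} $(s_j)$ occur as the non-zero singular values of an element of $\cS_v(a,b)$. For $v=1$, we prove that they are exactly the strictly decreasing sequences with
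\begin{equation}\label{E:intro}
\left\|\left[\frac{2s_is_j}{(s_i^2+s_j^2)\sqrt{\delta_i\delta_j}}\right]_{i,j}\right\|\leq\sqrt\kappa,\qquad\text{where }\ \delta_i=\prod_{j\neq i}\frac{|s_i^2-s_j^2|}{s_i^2+s_j^2};
\end{equation}
for an infinite sequence, this is required of every initial segment. For arbitrary $v$, we obtain an exact criterion that involves auxiliary vectors in $\IC^v$, along with explicit inequalities that imply \eqref{E:pair}. These inequalities are sufficient once $\kappa$ is enlarged to $25\kappa^2(1+4\ln\kappa)^2$, whereas no fixed power of $\kappa$ makes \eqref{E:pair} sufficient. They also determine exactly the limiting distributions of singular values for fixed $v$ as $\kappa\to\infty$.

The exact criterion rests on a lifting theorem in which $X$ does not move at all. Unlike the lifting theorems of \cite{CKS}, it requires $B$ to be self-adjoint, and it changes $B$ and $C$. It does preserve $a$, $b$ and $v$, which are the only features of the equation that enter \eqref{E:CKS} and \eqref{E:pair}.

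Several earlier ideas should be credited. Our arguments exploit the symmetry of $HP+PH$ in $H$ and $P$, by evaluating rational functions at the solution instead of the coefficients. This symmetry is the key to the inverse spectral theorem of Pushnitski and Treil \cite{PT} for positive Hankel operators; see also \cite{MPT}, and the self-duality found by Ruijsenaars \cite{Rui} for Cauchy-type matrices like the one in \eqref{E:intro}. The relation between the condition numbers of $H$ and $P$ and the positivity of $HP+PH$ goes back to Strang \cite{Str}. Baker, Embree and Sabino \cite{BES} used the singular values of a Lyapunov solution to constrain the coefficient. Penzl \cite{Pen} showed that these singular values are unrestricted if only the spectrum of a non-normal coefficient is prescribed.

The paper is organized as follows. Section \ref{S:zol} relates the matrix in \eqref{E:intro} to Zolotarev numbers. Section \ref{S:prelim} contains the operator theoretic tools. In Section \ref{S:main} we prove the exact criterion (Theorem \ref{T:char}) and the lifting theorem (Theorem \ref{T:lift}), followed by the new inequalities (Theorem \ref{T:ineq}) and the criterion \eqref{E:intro} (Theorem \ref{T:one}). As a by-product, Corollary \ref{C:sharp} evaluates the Zolotarev numbers of the unit circle $\IT$ and $[a,b]$, which answers the first question posed in \cite{CKS}. Section \ref{S:limit} treats the limit $\kappa\to\infty$.

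\section{Zolotarev numbers and Cauchy matrices}\label{S:zol}

A \emph{Blaschke product of degree $k$} will mean a function of the form
\[
f(z)=\omega\prod_{i=1}^k\frac{z-w_i}{z+\overline{w_i}},\qquad|\omega|=1,\quad\re w_i>0 .
\]
We recall the solution of Zolotarev's problem for two intervals. The first assertion below can be found in \cite[Sections 50 and 51]{Akh} and \cite[Section 3.1]{Mou}. The upper bound, and an exact product formula for $\zeta_k(\tau)^2$, are in \cite[Section 3]{BT}.

\begin{theorem}[Zolotarev; Beckermann and Townsend]\label{T:zol}
Let $\tau>1$ and $k\geq1$. There are a Blaschke product $f$ of degree $k$ and points $\tau=x_1>\ldots>x_{k+1}=1$ such that $|f|\leq\zeta_k(\tau)$ on $[1,\tau]$ and $f(x_j)=(-1)^{j-1}\zeta_k(\tau)$ for each $j$. Moreover, $0<\zeta_k(\tau)\leq2\exp(-\pi^2k/(2\ln(4\tau)))$.
\end{theorem}

Given $p=(p_1,\ldots,p_n)$ with $p_1>\ldots>p_n>0$, define
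\[
\delta_i=\prod_{j\neq i}\frac{|p_i-p_j|}{p_i+p_j},\qquad G(p)=\left[\frac{2\sqrt{p_ip_j}}{(p_i+p_j)\sqrt{\delta_i\delta_j}}\right]_{i,j=1}^n,\qquad M(p)=\|G(p)\| .
\]
Appending a term to $p$ increases the existing entries of $G(p)$, which are positive, so it cannot decrease $M(p)$. For an infinite strictly decreasing sequence we put $M(p)=\sup_nM(p_1,\ldots,p_n)$. If $p$ has a repeated term, we put $M(p)=\infty$.

The next lemma combines the classical inversion formula for Cauchy matrices with Pick's theorem. We use the latter in the following form \cite[Chapter I, Theorem 2.2 and Corollary 2.3]{Gar}. Values $y_1,\ldots,y_n$ are taken at $p_1,\ldots,p_n$ by an analytic function bounded by $1$ on the right half-plane if and only if the Pick matrix $[(1-y_i\overline{y_j})/(p_i+p_j)]$ is positive semidefinite. They are taken by a Blaschke product of degree at most $n-1$ if and only if this matrix is positive semidefinite and singular.

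\begin{lemma}\label{L:cauchy}
Let $p_1>\ldots>p_n>0$. Put $G=G(p)$, $M=M(p)$ and $D=\diag(p_j)$. Then, the following statements hold.
\begin{enumerate}[{\rm (a)}]
\item The matrix $G$ is positive definite with extreme eigenvalues $M$ and $1/M$, and $GD+DG$ is positive semidefinite of rank one.
\item Let $\lambda>0$. There is a Blaschke product $f$ of degree at most $n-1$ with $f(p_j)=(-1)^{j-1}\lambda$ for all $j$ if and only if $\lambda=1/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claim about $GD+DG$ is visible from its entries. The matrix $K=[1/(p_i+p_j)]$ is positive definite, being the Gram matrix of the functions $e^{-p_jt}$ in $L^2(0,\infty)$. Consider the partial fraction expansion
\[
\theta(z)=\prod_{j=1}^n\frac{z+p_j}{z-p_j}=1+\sum_{j=1}^n\frac{r_j}{z-p_j},\qquad r_j=(-1)^{j-1}\frac{2p_j}{\delta_j}.
\]
Since $\theta(-p_i)=0$, we have $\sum_jr_j/(p_i+p_j)=1$ for all $i$. Subtracting two of these equalities, and differentiating $\theta(-z)=1/\theta(z)$ at $z=p_i$, we get respectively
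\[
\sum_j\frac{r_j}{(p_i+p_j)(p_l+p_j)}=0\quad(i\neq l),\qquad\sum_j\frac{r_j}{(p_i+p_j)^2}=\frac1{r_i}.
\]
Thus $KRK=R^{-1}$, where $R=\diag(r_j)$. Now $G=|R|^{1/2}K|R|^{1/2}$, so $G$ is positive definite and $GSG=S$, where $S=\diag((-1)^{j-1})$. Hence $G^{-1}=SGS$ has the same eigenvalues as $G$, which proves (a).

The Pick matrix of the data in (b) is $K-\lambda^2SKS$, which is congruent to $G-\lambda^2G^{-1}$. It is positive semidefinite and singular exactly when $\lambda$ is the smallest eigenvalue of $G$.
\end{proof}

If $Y=\diag(y_j)$ and $\|Y\|\leq1/M$, then $G-YGY^*\geq0$, so the values $y_j$ can be interpolated by a function bounded by $1$. The proof shows that this fails for alternating values of larger modulus. Thus $M(p)$ is the classical constant of interpolation of $p$ for bounded analytic functions on the right half-plane \cite[Chapter VII]{Gar}.

It is often convenient to write $p_j=e^{2t_j}$ and
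\[
g(t)=\ln\coth|t|,\qquad g(0)=\infty .
\]
The function $g$ is positive and strictly decreasing in $|t|$, and $g(1)>1/4$. In these variables,
\begin{equation}\label{E:log}
\ln\frac1{\delta_i}=\sum_{j\neq i}g(t_i-t_j),\qquad G(p)_{ij}=\frac{\sech(t_i-t_j)}{\sqrt{\delta_i\delta_j}} .
\end{equation}

\begin{lemma}\label{L:M}
Let $p_1>\ldots>p_n>0$.
\begin{enumerate}[{\rm (a)}]
\item If $n\geq2$ and $\epsilon>0$, then $M(p_1^{1+\epsilon},\ldots,p_n^{1+\epsilon})<M(p)$.
\item If $\delta_i\geq e^{-L}$ for all $i$, then $M(p)\leq5(1+4L)e^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{E:log}, multiplying all $t_j$ by $1+\epsilon$ strictly decreases every entry of $G(p)$, which gives (a). In (b), the inequality $g(1)>1/4$ shows that a closed interval of length $1$ contains at most $1+4L$ of the points $t_j$. Every row sum of $G(p)$ is therefore at most
\[
2(1+4L)e^L\sum_{m=0}^\infty\sech m\leq2(1+4L)e^L\left(1+\frac2{e-1}\right)\leq5(1+4L)e^L .
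\]
The norm of a symmetric matrix with positive entries is at most its largest row sum.
\end{proof}

\section{Operator theoretic preliminaries}\label{S:prelim}

All Hilbert spaces are complex, and $\B(\H,\H')$ denotes the bounded operators from $\H$ to $\H'$. For a Hermitian matrix $Q$, let $n_+(Q)$ be the number of its positive eigenvalues, counted with multiplicity. Recall that $n_+(Q)\leq v$ if and only if $\langle Qy,y\rangle\leq0$ for all $y$ in some subspace of codimension at most $v$. This property is preserved by limits, by the maps $Q\mapsto R^*QR$, and by subtracting positive semidefinite matrices.

\subsection{Symmetrized products}

The following lemma plays the part that the unitary dilation plays in \cite{CKS}. It removes the negative eigenvalues of $HP+PH$ while leaving $P$ fixed.

\begin{lemma}\label{L:reduce}
Let $P$ and $H$ be positive definite matrices with $H\geq I$ and $n_+(HP+PH)\leq v$. Then, there is a matrix $H'$ with $I\leq H'\leq H$ such that $H'P+PH'$ is positive semidefinite of rank at most $v$.
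\end{lemma}
\begin{proof}
The Hermitian matrices $H'$ with $I\leq H'\leq H$ and $n_+(H'P+PH')\leq v$ form a non-empty compact set. Choose one of least trace, and put $Q=H'P+PH'$. It suffices to show that $Q\geq0$.

Suppose that $Q$ has a negative eigenvalue, and let $\cZ=\ker(H'-I)$. For non-zero $z\in\cZ$ we have $\langle Qz,z\rangle=2\langle Pz,z\rangle>0$, so that
\[
\dim\cZ\leq n_+(Q)<\rank Q .
\]
Fix $\lambda>0$ outside $\sigma(P)$. By comparing dimensions, we find a non-zero vector $e\in(P-\lambda)^{-1}\ran Q$ orthogonal to $\cZ$. Write $Pe=\lambda e+Qy$ and set $H_\epsilon=H'-\epsilon ee^*$. Since $e\in\ran(H'-I)$, we have $I\leq H_\epsilon\leq H$ for small $\epsilon>0$. Moreover,
\begin{align*}
H_\epsilon P+PH_\epsilon&=Q-2\epsilon\lambda ee^*-\epsilon(Qye^*+ey^*Q)\\
&=(I-\epsilon ye^*)^*Q(I-\epsilon ye^*)-\epsilon\left(2\lambda+\epsilon\langle Qy,y\rangle\right)ee^* .
\end{align*}
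For small $\epsilon>0$ the subtracted matrix is positive semidefinite, whence $n_+(H_\epsilon P+PH_\epsilon)\leq v$. This contradicts the minimality of the trace of $H'$.
\end{proof}

Next, we see how bounds on $H$ restrict the eigenvalues of $P$.

\begin{lemma}\label{L:product}
Let $P$ and $H$ be positive definite $n\times n$ matrices with $I\leq H\leq\kappa I$ and $n_+(HP+PH)\leq v$. Let $p_1,\ldots,p_n$ be the eigenvalues of $P$, and let $f$ be a Blaschke product of degree at most $k$. If $m=n-kv\geq1$, then the product of the $m$ largest of the numbers $|f(p_j)|$ is at least $\kappa^{-\min(m,kv)/2}$.
\end{lemma}
\begin{proof}
Put $T=H^{1/2}PH^{-1/2}$. Then $T+T^*=H^{-1/2}(HP+PH)H^{-1/2}$, so $\re\langle Tu,u\rangle\leq0$ on a subspace $\cN$ of codimension at most $v$. If $\re w>0$, then $T+\overline w$ is invertible and
\[
\|(T-w)u\|^2-\|(T+\overline w)u\|^2=-4(\re w)\re\langle Tu,u\rangle\geq0,\qquad u\in\cN .
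\]
Hence $(T-w)(T+\overline w)^{-1}$ does not decrease norms on $(T+\overline w)\cN$, which has codimension at most $v$. Codimension is subadditive under intersections, and does not increase under inverse images. Multiplying the factors of $f(T)$, we infer that $f(T)$ does not decrease norms on a subspace of codimension at most $kv$. Thus $s_m(f(T))\geq1$.

The norm of the exterior power $\wedge^mF$ of a matrix $F$ is the product of its $m$ largest singular values. Since $f(T)=H^{1/2}f(P)H^{-1/2}$, we obtain
\[
1\leq\|{\wedge^m}f(T)\|\leq\|{\wedge^m}H^{1/2}\|\,\|{\wedge^m}H^{-1/2}\|\,\|{\wedge^m}f(P)\| .
\]
The last factor is the product in the statement. The first two factors give the product of the $m$ largest eigenvalues of $H^{1/2}$ divided by the product of the $m$ smallest. After cancellation, $\min(m,n-m)$ eigenvalues remain in each product, so this quotient is at most $\kappa^{\min(m,kv)/2}$.
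\end{proof}

\subsection{Sylvester equations}

\begin{lemma}\label{L:compact}
Every $X\in\cS_v(a,b)$ is compact.
\end{lemma}
\begin{proof}
The operator $X-AXB^{-1}$ has finite rank, and hence so does $X-A^nXB^{-n}$ for each $n$. Since $\|A^nXB^{-n}\|\leq a^{-n}\|X\|$, the operator $X$ is a norm limit of finite rank operators.
\end{proof}

Put $\alpha=(a-1)/(a+1)$ and
\[
\phi(z)=\frac1\alpha\,\frac{z-1}{z+1}.
\]
This M\"obius transformation maps $[a,b]$ onto $[1,\kappa]$ and $\ID$ onto the left half-plane. Thus $B\mapsto H=\phi(B)$ is a bijection between self-adjoint operators with spectrum in $[a,b]$ and operators with $I\leq H\leq\kappa I$. For every operator $P$ on the same space,
\begin{equation}\label{E:cayley}
(B+I)(HP+PH)(B+I)=\frac2\alpha\,(BPB-P).
\end{equation}

\begin{lemma}\label{L:unitary}
Let $X\in\B(\H,\H')$ and $P=X^*X$. Assume that $I\leq H\leq\kappa I$ and $\rank(HP+PH)\leq v$, and put $B=\phi^{-1}(H)$. Then, there is a unitary $U$ on a Hilbert space $\K\supset\H'$ such that $\rank(UJX-JXB)\leq v$, where $J:\H'\to\K$ is the inclusion. If $X$ has finite rank, we may take $\K=\H'$.
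\end{lemma}
\begin{proof}
By \eqref{E:cayley}, the space $\cN=\ker(BPB-P)$ has codimension at most $v$. For $h\in\cN$ we have $\|XBh\|=\|Xh\|$, so $Xh\mapsto XBh$ defines a unitary from $\overline{X\cN}$ onto $\overline{XB\cN}$. If $X$ has finite rank, then the orthogonal complements of these two spaces in $\K=\H'$ have the same dimension. Otherwise $\H'$ is infinite-dimensional, and their complements in $\K=\H'\oplus\H'$ have the same dimension. In both cases the map extends to a unitary $U$ on $\K$, and $UJX-JXB$ vanishes on $\cN$.
\end{proof}

\section{Lifting Sylvester equations}\label{S:main}

From now on, $s=(s_1,s_2,\ldots)$ denotes a non-empty, finite or infinite, non-increasing sequence of positive numbers, and $s^2=(s_1^2,s_2^2,\ldots)$. Our first main result shows that contractions and unitaries produce the same sequences of singular values. It also identifies their squares with the sequences produced by two self-adjoint coefficients.

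\begin{theorem}\label{T:char}
The following statements about $s$ are equivalent.
\begin{enumerate}[{\rm (i)}]
\item The sequence $s$ lists the non-zero singular values of some $X\in\cS_v(a,b)$.
\item Statement (i) holds with a unitary coefficient $A$.
\item The sequence $s^2$ lists the non-zero singular values of a compact operator $Y$ with $\rank(AY-YB)\leq v$, for some self-adjoint $A$ and $B$ with $\sigma(A)\subset[-\kappa,-1]$ and $\sigma(B)\subset[1,\kappa]$.
\item There are vectors $c_j\in\IC^v$ such that the matrix
\[
H=\left[\frac{\langle c_j,c_i\rangle}{s_i^2+s_j^2}\right]_{i,j}
\]
defines an operator with $I\leq H\leq\kappa I$.
\end{enumerate}
If $s$ has finite length $n$, then all operators in (i), (ii) and (iii) may be taken to be $n\times n$ matrices.
\end{theorem}
\begin{proof}
Put $P_n=\diag(s_1^2,\ldots,s_n^2)$. We pass through the following condition.
\begin{itemize}
\item[$(*)$] For each $n$ not exceeding the length of $s$, there is an $n\times n$ matrix $H_n$ with $I\leq H_n\leq\kappa I$ and $n_+(H_nP_n+P_nH_n)\leq v$.
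\end{itemize}

Clearly, (ii) implies (i). Assume (i), and put $C=AX-XB$, $P=X^*X$ and $H_0=\phi(B)$. For $h\in\ker C$ we have
\[
\langle(BPB-P)h,h\rangle=\|AXh\|^2-\|Xh\|^2\leq0 .
\]
By \eqref{E:cayley}, the quadratic form of $H_0P+PH_0$ is non-positive on $(B+I)\ker C$, which has codimension at most $v$. Choose orthonormal vectors $e_j$ with $Pe_j=s_j^2e_j$, and let $H_n$ be the compression of $H_0$ to the span of $e_1,\ldots,e_n$. This span reduces $P$, so the compression of $H_0P+PH_0$ is $H_nP_n+P_nH_n$. Hence $(*)$ holds.

Assume (iii). Choose orthonormal families $(e_j)$ and $(u_j)$ with $Ye_j=s_j^2u_j$ and $Y^*u_j=s_j^2e_j$. Define $n\times n$ matrices
\[
A_n=[\langle Au_j,u_i\rangle],\qquad B_n=[\langle Be_j,e_i\rangle],\qquad C_n=[\langle(AY-YB)e_j,u_i\rangle].
\]
Then $C_n=A_nP_n-P_nB_n$ has rank at most $v$. The matrix $H_n=(B_n-A_n)/2$ satisfies $I\leq H_n\leq\kappa I$ and $H_nP_n+P_nH_n=-(C_n+C_n^*)/2$. The quadratic form of the latter vanishes on $\ker C_n$, so $(*)$ holds again.

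Assume $(*)$. By Lemma \ref{L:reduce}, we may suppose that
\[
H_nP_n+P_nH_n=[\langle c_j^{(n)},c_i^{(n)}\rangle]_{i,j=1}^n
\]
for some vectors $c_j^{(n)}\in\IC^v$. If $s$ is finite, this is (iv). Otherwise, note that $\|c_j^{(n)}\|^2\leq2\kappa s_j^2$. A diagonal argument gives a subsequence along which $c_j^{(n)}$ converges to some $c_j$ for every $j$. Each finite section of the resulting matrix $H$ is a limit of sections of the matrices $H_n$, so it lies between $I$ and $\kappa I$. This proves (iv).

Finally, assume (iv) and let $P=\diag(s_j^2)$. The operator $HP+PH$ has matrix $[\langle c_j,c_i\rangle]$, so its rank is at most $v$. Lemma \ref{L:unitary} applied to $P^{1/2}$ shows that $JP^{1/2}$ belongs to $\cS_v(a,b)$, with a unitary coefficient. It is compact by Lemma \ref{L:compact}, and its non-zero singular values are the $s_j$. This is (ii). For (iii), take $Y=P$, $A=-H$ and $B=H$.
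\end{proof}

Condition (iv) depends on $a$ and $b$ only through $\kappa$, which can be any number greater than $1$. We call $s$ \emph{$(v,\kappa)$-admissible} if it satisfies these equivalent conditions. In view of (iii), all our results on admissible sequences also apply to the two-interval setting of \cite{BT}.

Positive multiples of admissible sequences are admissible. Moreover, if $s$ splits into at most $v$ subsequences that are $(1,\kappa)$-admissible, then $s$ is $(v,\kappa)$-admissible: in (iv), use a different coordinate axis of $\IC^v$ for each subsequence.

We can now prove the lifting theorem.

\begin{theorem}\label{T:lift}
Let $A$ be a contraction on $\H'$, and let $B$ be a self-adjoint operator on $\H$ with $\sigma(B)\subset[a,b]$. Let $X\in\B(\H,\H')$ satisfy $\rank(AX-XB)\leq v$. Then, there are a self-adjoint operator $B'$ on $\H$ with $\sigma(B')\subset[a,b]$ and a unitary $U$ on a Hilbert space $\K\supset\H'$ such that
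\[
\rank(UJX-JXB')\leq v,
\]
where $J:\H'\to\K$ is the inclusion. If $X$ has finite rank, we may take $\K=\H'$.
\end{theorem}
\begin{proof}
We may assume that $X\neq0$. By Lemma \ref{L:compact}, $(\ker X)^\perp$ has an orthonormal basis of eigenvectors of $P=X^*X$. Let $H$ act in this basis by the matrix from Theorem \ref{T:char}(iv), and let it be the identity on $\ker X$. Then $I\leq H\leq\kappa I$ and $\rank(HP+PH)\leq v$, so Lemma \ref{L:unitary} applies.
\end{proof}

In general one cannot take $B'=B$. Indeed, Lemma \ref{L:cauchy}(a) and Theorem \ref{T:char} provide an invertible $3\times3$ matrix $X$, a unitary $U_0$ and a Hermitian $B_0>I$ with $\rank(U_0X-XB_0)\leq1$. Put $A=rU_0$ and $B=rB_0$ for some $r<1$ close to $1$. Then $\|XBh\|=r\|Xh\|$ on a plane in $\IC^3$. Any two planes in $\IC^3$ share a non-zero vector, so there is no plane on which $\|XBh\|=\|Xh\|$.

\subsection{Decay of singular values}

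We turn to explicit conditions, beginning with necessary ones that hold for every $v$.

\begin{theorem}\label{T:ineq}
Let $s$ be $(v,\kappa)$-admissible and let $k,m\geq1$. For every Blaschke product $f$ of degree at most $k$ and every set $\Lambda$ of $kv+m$ indices,
\begin{equation}\label{E:main}
\max_{\Lambda'\subset\Lambda,\ |\Lambda'|=m}\ \prod_{j\in\Lambda'}|f(s_j^2)|\geq\kappa^{-\min(m,kv)/2}.
\end{equation}
In particular, for every $x\in\IR$,
\begin{equation}\label{E:potential}
\sideset{}{'}\sum_j g(x-\ln s_j)\leq\frac v2\ln\kappa,
\end{equation}
where the prime indicates that the $v$ largest terms are omitted.
\end{theorem}
\begin{proof}
For \eqref{E:main}, apply Lemma \ref{L:product} to $\diag(s_j^2)_{j\in\Lambda}$ and the corresponding principal submatrix of the matrix in Theorem \ref{T:char}(iv). For \eqref{E:potential}, take $k=1$ and $f(z)=(z-e^{2x})/(z+e^{2x})$, so that $-\ln|f(s_j^2)|=g(x-\ln s_j)$, and let $\Lambda$ exhaust the indices. If $s$ is infinite, the terms tend to $0$ by Lemma \ref{L:compact}, so the $v$ largest ones exist.
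\end{proof}

Note that \eqref{E:potential} prevents any value from occurring more than $v$ times in $s$. The next result contains the criterion \eqref{E:intro}. Its proof shows that \eqref{E:main} is also sufficient when $v=1$.

\begin{theorem}\label{T:one}
A sequence $s$ is $(1,\kappa)$-admissible if and only if $M(s^2)\leq\sqrt\kappa$. More generally, the sequence obtained by repeating each term of $s$ exactly $v$ times is $(v,\kappa)$-admissible if and only if $M(s^2)\leq\sqrt\kappa$.
\end{theorem}
\begin{proof}
Put $M_n=M(s_1^2,\ldots,s_n^2)$. If $M(s^2)\leq\sqrt\kappa$, then Lemma \ref{L:cauchy}(a) shows that the matrices $H_n=M_nG(s_1^2,\ldots,s_n^2)$ satisfy $(*)$ with $v=1$. Thus $s$ is $(1,\kappa)$-admissible, and the repeated sequence is $(v,\kappa)$-admissible.

Conversely, assume that the repeated sequence is $(v,\kappa)$-admissible. No value occurs in it more than $v$ times, so $s$ is strictly decreasing. We have $M_1=1$. For $n\geq2$, Lemma \ref{L:cauchy}(b) gives a Blaschke product $f$ of degree at most $n-1$ with $|f(s_j^2)|=1/M_n$ for $j\leq n$. Apply \eqref{E:main}, with $k=n-1$ and $m=1$, to the first $kv+1$ terms of the repeated sequence. This yields $1/M_n\geq\kappa^{-1/2}$.
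\end{proof}

We now check that \eqref{E:main} implies the known estimate \eqref{E:pair}, and we show that the constants there are optimal.

\begin{corollary}\label{C:sharp}
Let $k,\ell\geq1$. Then $\zeta_k(\kappa)$ is the smallest constant $c$ such that $s_{\ell+vk}(X)\leq c\,s_\ell(X)$ for all $X\in\cS_v(a,b)$. This remains true for matrices with $A$ unitary. Furthermore,
\[
Z_k(\IT,[a,b])=Z_k(\overline\ID,[a,b])=\zeta_k(\kappa).
\]
\end{corollary}
\begin{proof}
We begin with a construction. Given $\tau>1$, let $x=(x_1,\ldots,x_{k+1})$ be the points from Theorem \ref{T:zol}. By Lemma \ref{L:cauchy}, the extreme eigenvalues of $G(x)$ are $1/\zeta_k(\tau)$ and $\zeta_k(\tau)$. The matrix $D=\diag(x_j)$ satisfies $I\leq D\leq\tau I$, and $DG(x)+G(x)D$ is positive semidefinite of rank one. Let $\xi_1\geq\ldots\geq\xi_{k+1}$ be the square roots of the eigenvalues of $G(x)$. Writing $D$ in an orthonormal eigenbasis of $G(x)$, we see from Theorem \ref{T:char}(iv) that
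\begin{equation}\label{E:extremal}
\xi\text{ is }(1,\tau)\text{-admissible},\qquad\xi_{k+1}/\xi_1=\zeta_k(\tau).
\end{equation}

Let $s$ be a sequence with at least $\ell+vk$ terms that satisfies \eqref{E:main}, and take $\tau=s_\ell^2/s_{\ell+vk}^2$. No value occurs $v+1$ times, so $\tau>1$. Apply \eqref{E:main} with $m=1$, $\Lambda=\{\ell,\ldots,\ell+vk\}$ and the function $f(z/s_{\ell+vk}^2)$, where $f$ comes from Theorem \ref{T:zol}. We get $\zeta_k(\tau)\geq\kappa^{-1/2}$, that is, $\xi_1^2/\xi_{k+1}^2\leq\kappa$. Next, apply Theorem \ref{T:ineq} to the $(1,\tau)$-admissible sequence $\xi$ in the same way, using the rescaled Zolotarev function of $[1,\kappa]$. This gives
\[
\zeta_k(\kappa)\geq\tau^{-1/2}=s_{\ell+vk}/s_\ell,
\]
which is \eqref{E:pair}.

For optimality, take $\tau=\kappa$ in \eqref{E:extremal} and fix $\epsilon>0$. By Theorem \ref{T:one} and Lemma \ref{L:M}(a), the sequence $\eta=(\xi_j^{1+\epsilon})$ satisfies $M(\eta^2)<\sqrt\kappa$. Let $q=\lceil\ell/v\rceil-1$ and $\eta_R=(R^q,\ldots,R,\eta_1,\ldots,\eta_{k+1})$, with no term added if $q=0$. As $R\to\infty$, the matrix $G(\eta_R^2)$ tends to $I_q\oplus G(\eta^2)$. Hence $M(\eta_R^2)\leq\sqrt\kappa$ for large $R$. Repeating each term of $\eta_R$ exactly $v$ times, we obtain a finite $(v,\kappa)$-admissible sequence with $s_{\ell+vk}/s_\ell=\zeta_k(\kappa)^{1+\epsilon}$. By Theorem \ref{T:char} it is realized by matrices with $A$ unitary. Now let $\epsilon\to0$.

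Finally, $\xi$ itself is realized by such matrices with $v=1$, so Theorem \ref{T:BT} gives
\[
\zeta_k(\kappa)\leq Z_k(\IT,[a,b])\leq Z_k(\overline\ID,[a,b]).
\]
If $f$ is the Zolotarev function of $[1,\kappa]$, then $1/(f\circ\phi)$ has modulus at most $1$ on $\overline\ID$ and at least $1/\zeta_k(\kappa)$ on $[a,b]$. Hence equality holds throughout.
\end{proof}

For general $v$, the inequalities \eqref{E:main} are sufficient up to a change in $\kappa$ that depends neither on $v$ nor on the length of the sequence.

\begin{corollary}\label{C:converse}
Assume that $s$ satisfies \eqref{E:main} with $k=1$, for all $f$, $m$ and $\Lambda$. Then $s$ is $(v,\kappa')$-admissible, where $\kappa'=25\kappa^2(1+4\ln\kappa)^2$.
\end{corollary}
\begin{proof}
Fix an initial segment $s_1,\ldots,s_n$ and an index $i\leq n$, and put $g_j=g(\ln s_i-\ln s_j)$ for $j\leq n$. Let $\gamma_1\geq\gamma_2\geq\ldots$ be the rearrangement of all the $g_j$, completed by zeros. By assumption,
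\[
\gamma_{v+1}\leq\frac12\ln\kappa,\qquad\sum_{j>v}\gamma_j\leq\frac v2\ln\kappa .
\]
Let $\beta_1\geq\beta_2\geq\ldots$ be the rearrangement of those $g_j$ with $j\neq i$ and $j\equiv i\pmod v$. The set $\{j:g_j\geq\beta_r\}$ is an interval of integers containing at least $r+1$ indices congruent to $i$. It thus has at least $rv+1$ elements, so $\beta_r\leq\gamma_{rv+1}$. For $r\geq2$, the number $\gamma_{rv+1}$ is at most the mean of $\gamma_{(r-1)v+1},\ldots,\gamma_{rv}$. Therefore,
\[
\sum_r\beta_r\leq\gamma_{v+1}+\frac1v\sum_{j>v}\gamma_j\leq\ln\kappa .
\]
By \eqref{E:log}, Lemma \ref{L:M}(b) and Theorem \ref{T:one}, each subsequence $(s_i,s_{i+v},s_{i+2v},\ldots)$ with $i\leq v$ is $(1,\kappa')$-admissible. These subsequences partition $s$.
\end{proof}

\subsection{Examples}

The gain over \eqref{E:pair} is already visible with three singular values.

\begin{example}
Let $s_1>s_2>s_3>0$, and put $u=\coth\ln(s_1/s_2)$ and $w=\coth\ln(s_2/s_3)$. The matrix $G(s^2)$ is similar to its inverse, so its eigenvalues are $M$, $1$ and $1/M$, where $M=M(s^2)$. Since $\coth\ln(s_1/s_3)=(1+uw)/(u+w)$, its trace is $1+2uw$. Thus $M+1/M=2uw$, and $s$ is $(1,\kappa)$-admissible if and only if
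\[
\frac{s_1^2-s_2^2}{s_1^2+s_2^2}\cdot\frac{s_2^2-s_3^2}{s_2^2+s_3^2}\geq\frac{2\sqrt\kappa}{\kappa+1}.
\]
As $\zeta_1(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, the case $k=1$ of \eqref{E:pair} only says that each factor separately obeys this bound. In particular, if $X\in\cS_1(a,b)$ and $s_2(X)=\zeta_1(\kappa)s_1(X)$, then $s_3(X)=0$.
\end{example}

The second example shows that Corollary \ref{C:converse} has no analogue for the inequalities \eqref{E:pair}, whatever fixed power of $\kappa$ is allowed.

\begin{example}
Fix $v$ and $n$, and let $\kappa$ be large. Put $t_0=0$ and $t_j=-\kappa^{-1/(4j)}$ for $1\leq j\leq n$. Let $s$ consist of $e^{t_0},\ldots,e^{t_n}$, each repeated $v$ times.

Take $0\leq i<j\leq n$, and put $k=j-i$ and $d=t_i-t_j$. For large $\kappa$ we have $d\geq\frac12\kappa^{-1/(4j)}$. Let $\eta$ be the geometric progression with $k+1$ terms from $e^{t_i}$ to $e^{t_j}$. Bounding the norm of $G(\eta^2)$ by its trace, we find
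\[
M(\eta^2)\leq(k+1)\coth^k(d/k)=O(\kappa^{1/4}).
\]
So $\eta$ is $(1,\kappa)$-admissible for large $\kappa$, and hence $e^{t_j}\leq\zeta_k(\kappa)e^{t_i}$. This shows that $s$ satisfies \eqref{E:pair} for all $k$ and $\ell$.

On the other hand, suppose that $s$ is $(v,\kappa')$-admissible. Since $g(t)\geq\ln(1/|t|)$, inequality \eqref{E:potential} at $x=0$ gives
\[
\ln\kappa'\geq\frac12\left(1+\frac12+\ldots+\frac1n\right)\ln\kappa .
\]
The coefficient of $\ln\kappa$ is unbounded in $n$.
\end{example}

\section{Ill-conditioned Sylvester equations}\label{S:limit}

When $\kappa$ is large, the number of singular values comparable to $\|X\|$ can be of order $v\ln\kappa$. On this scale, inequality \eqref{E:potential} is the only constraint, for every $v$.

\begin{theorem}\label{T:limit}
Fix $v$, let $1<\kappa_n\to\infty$, and let $\mu$ be a positive Radon measure on $\IR$. The following statements are equivalent.
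\begin{enumerate}[{\rm (i)}]
\item There are $(v,\kappa_n)$-admissible sequences $s^{(n)}$ such that, for every continuous function $\psi$ of compact support,
\[
\lim_{n\to\infty}\frac1{\ln\kappa_n}\sum_j\psi(\ln s_j^{(n)})=\int\psi\,d\mu .
\]
\item For every $x\in\IR$, we have $\int\ln\coth|x-t|\,d\mu(t)\leq v/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and let $\psi$ be continuous of compact support with $0\leq\psi(t)\leq g(x-t)$. By \eqref{E:potential},
\[
\sum_j\psi(\ln s_j^{(n)})\leq v\|\psi\|_\infty+\frac v2\ln\kappa_n,
\]
so $\int\psi\,d\mu\leq v/2$. Letting $\psi$ increase to $g(x-\cdot)$ gives (ii).

Assume (ii). Then $\nu=\mu/v$ has no atoms. It suffices to consider large $n$. Put
\[
N=\ln\kappa_n-3\ln\ln\kappa_n .
\]
Starting from $t_1=n$, choose $t_{j+1}\in[-n,t_j)$ with $\nu([t_{j+1},t_j])=1/N$ for as long as possible. This produces finitely many points. The number of them in any interval $E\subset[-n,n]$ differs from $N\nu(E)$ by at most $1$. Consequently, $N^{-1}\sum_j\psi(t_j)\to\int\psi\,d\nu$ for every continuous $\psi$ of compact support.

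Fix $i$. Put $E_j=[t_j,t_{j-1}]$ for $j>i$, and $E_j=[t_{j+1},t_j]$ for $j<i$. These intervals have disjoint interiors, and every point of $E_j$ is at least as close to $t_i$ as $t_j$ is. Hence
\[
\sum_{j\neq i}g(t_i-t_j)\leq N\sum_{j\neq i}\int_{E_j}g(t_i-t)\,d\nu(t)\leq\frac N2 .
\]
By Lemma \ref{L:M}(b), for large $n$ we have
\[
M\big((e^{2t_j})_j\big)\leq5(1+2N)e^{N/2}=\frac{5(1+2N)}{(\ln\kappa_n)^{3/2}}\sqrt{\kappa_n}\leq\sqrt{\kappa_n}.
\]
Let $s^{(n)}$ consist of the numbers $e^{t_j}$, each repeated $v$ times. It is $(v,\kappa_n)$-admissible by Theorem \ref{T:one}, and (i) follows because $N/\ln\kappa_n\to1$.
\end{proof}

As an application, we find the leading term of the largest possible ratio between the Hilbert--Schmidt and operator norms of a solution.

\begin{corollary}\label{C:HS}
For fixed $v$, as $\kappa\to\infty$,
\[
\sup_{0\neq X\in\cS_v(a,b)}\frac{\sum_js_j(X)^2}{\|X\|^2}=\left(\frac v{2\pi}+o(1)\right)\ln\kappa .
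\]
\end{corollary}
\begin{proof}
Put $\Gamma(x,y)=\ln|(x+y)/(x-y)|$, so that $\Gamma(e^{2t},e^{2t'})=g(t-t')$. For $0<x\leq1$ we have the classical integrals
\begin{equation}\label{E:integrals}
\int_0^1\Gamma(x,y)\frac{y\,dy}{\sqrt{1-y^2}}=\pi x,\qquad\int_0^1\Gamma(x,y)\frac{dy}{y\sqrt{1-y^2}}=\frac{\pi^2}2 .
\end{equation}
Both follow from the Fourier series $\Gamma(\sin\theta,\sin\omega)=4\sum_{m\text{ odd}}m^{-1}\sin m\theta\sin m\omega$. For the first, integrate against $\sin\omega$ over $[0,\pi/2]$. For the second, integrate against $(1-\cos2r\omega)/\sin\omega=2\sum_{m\text{ odd},\,m<2r}\sin m\omega$, and let the integer $r$ tend to infinity using the Riemann--Lebesgue lemma.

Let $\kappa_n\to\infty$, and let $s^{(n)}$ be $(v,\kappa_n)$-admissible with $s_1^{(n)}=1$. Let $\mu_n$ be the counting measure of the points $\ln s_j^{(n)}$, divided by $\ln\kappa_n$. By \eqref{E:potential} and $g(1)>1/4$, an interval of length $1$ contains at most $v+2v\ln\kappa_n$ of these points. Thus every subsequence of $(\mu_n)$ has a further subsequence that converges vaguely to a measure $\mu$ on $(-\infty,0]$, and along it $\int e^{2t}d\mu_n\to\int e^{2t}d\mu$. By \eqref{E:integrals}, Tonelli's theorem and Theorem \ref{T:limit},
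\[
\int e^{2t}\,d\mu(t)=\frac1\pi\int_0^1\left(\int\Gamma(e^{2t},y)\,d\mu(t)\right)\frac{y\,dy}{\sqrt{1-y^2}}\leq\frac v{2\pi}.
\]
This proves the upper bound.

For the lower bound, let $\mu$ be the image under $t=\frac12\ln y$ of the measure $v\,dy/(\pi^2y\sqrt{1-y^2})$ on $(0,1)$. By \eqref{E:integrals}, the integral in Theorem \ref{T:limit}(ii) equals $v/2$ for $x\leq0$, and it decreases for $x>0$. Since $\mu$ is carried by $(-\infty,0]$, the construction in the proof of that theorem can be started at $t_1=0$. It gives admissible sequences with $s_1^{(n)}=1$ and
\[
\liminf_{n\to\infty}\frac1{\ln\kappa_n}\sum_j(s_j^{(n)})^2\geq\int e^{2t}\,d\mu(t)=\frac v{2\pi}.\qedhere
\]
\end{proof}

Summing the individually optimal bounds $s_{1+vk}(X)^2\leq\zeta_k(\kappa)^2\|X\|^2$ does not give this constant. Indeed, \cite[Corollary 3.2]{BT} states that $\zeta_k(\kappa)^2\geq4q^k(1+q^{2k})^{-4}$, for a number $q$ with $\ln(1/q)\sim\pi^2/\ln\kappa$. The coefficient of $v\ln\kappa$ obtained in this way is therefore at least
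\[
\frac4{\pi^2}\int_0^1\frac{du}{(1+u^2)^4}>0.19,
\]
whereas $1/(2\pi)<0.16$.

\section{Conclusion}

For a contraction $A$ and a self-adjoint $B$ with spectrum in $[a,b]\subset(1,\infty)$, we have replaced the decay estimates \eqref{E:CKS} and \eqref{E:pair} by a description of all possible sequences of singular values. Non-normal contractions produce no sequence that unitaries do not already produce. Two questions remain open.
\begin{enumerate}
\item For $v\geq2$ and fixed $\kappa$, can the auxiliary vectors be eliminated from Theorem \ref{T:char}(iv)? Our explicit conditions are exact when every term is repeated $v$ times, and in the limit of Theorem \ref{T:limit}. Otherwise, they leave the gap between $\kappa$ and $\kappa'$ in Corollary \ref{C:converse}.
\item Which sequences occur when $B$ is normal with spectrum in a given non-real compact set outside $\overline\ID$? Our proofs use the positivity of $\phi(B)$, and do not cover this case.
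\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Akh} N. I. Akhiezer, \emph{Elements of the Theory of Elliptic Functions}, American Mathematical Society, 1990.

\bibitem{BES} J. Baker, M. Embree and J. Sabino, Fast singular value decay for Lyapunov solutions with nonnormal coefficients, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 656--668.

\bibitem{BT} B. Beckermann and A. Townsend, On the singular values of matrices with displacement structure, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 1227--1248. Numbering as in arXiv:1609.09494.

\bibitem{CKS} R. Clou\^atre, B. Klippenstein and R. M. Slevinsky, Lifting Sylvester equations: singular value decay for non-normal coefficients, arXiv:2308.11533.

\bibitem{Gar} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{LS} E. Lorist and F. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841.

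\bibitem{MPT} A. V. Megretskii, V. V. Peller and S. R. Treil, The inverse spectral problem for self-adjoint Hankel operators, \emph{Acta Math.} 174 (1995), 241--309.

\bibitem{Mou} J. E. Moussa, Minimax separation of the Cauchy kernel, arXiv:1909.06911.

\bibitem{Pen} T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case, \emph{Systems Control Lett.} 40 (2000), 139--144.

\bibitem{PT} A. Pushnitski and S. Treil, Inverse spectral problems for positive Hankel operators, arXiv:2503.22189.

\bibitem{Rui} S. N. M. Ruijsenaars, Action-angle maps and scattering theory for some finite-dimensional integrable systems. I. The pure soliton case, \emph{Comm. Math. Phys.} 115 (1988), 127--165.

\bibitem{Sim} V. Simoncini, Computational methods for linear matrix equations, \emph{SIAM Rev.} 58 (2016), 377--441.

\bibitem{Str} W. G. Strang, Eigenvalues of Jordan products, \emph{Amer. Math. Monthly} 69 (1962), 37--40.

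\end{thebibliography}
\end{document}
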